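# Online Learning of Mean Field Games with Strategic Complementarities Requires Exponentially Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mean field game with strategic complementarities (MFG-SC), best-response dynamics started from the lowest state climbs to an equilibrium. Lee et al. (2021) proposed running this dynamics on a real population, whose agents would supply the samples that otherwise come from a simulator. We determine how large that population must be. In the worst case, $\exp(\Theta(|\mathcal S|/\varepsilon))$ agents are necessary and sufficient to learn an $\varepsilon$-approximate equilibrium in polynomial time, whereas polynomially many simulator calls always suffice. The lower bound holds for every algorithm, already with 32 states, and for every Lipschitz constant $L>1$ of the population dynamics. For $L\le1$, a polynomial population is enough. A second lower bound, exponential in $|\mathcal S|$, allows unlimited restarts and holds in games with a unique, globally attracting equilibrium mean field. The main construction turns the sampling noise of the population into a transient random walk, which keeps the population away from all approximate equilibria at once.

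## 1 Introduction

*Online learning* of a mean field game means learning from the population that plays it. The usual alternative is a simulator, which returns transitions at any state distribution that the learner names. Such a simulator is rarely available in applications like technology adoption, bank runs or protection against infection. One can advise people, but one cannot place them in a chosen distribution of states to see what happens.

Games with strategic complementarities look like an ideal setting in which to do without a simulator. Their best-response dynamics converges monotonically, with no contraction or uniqueness assumption (Adlakha and Johari, 2013). Lee et al. (2021) observed that one iteration of this dynamics is one step of the real population, and that agents with trembling hands generate the data needed for the next iteration. Their guarantee, however, asks for a number of agents exponential in the number of iterations, unless a contraction condition is added. This leaves the central question open: can a population of reasonable size replace the simulator?

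**Main Contributions:** We show that in general it cannot, and identify conditions under which it can.

(i) For every Lipschitz constant $L>1$, we construct games in which no algorithm with at most $\exp(c|\mathcal S|/\varepsilon)$ agents finds an $\varepsilon$-equilibrium strategy within $\exp(c\varepsilon^{-1/12})$ steps (Theorem 1). The algorithm may know the rewards, observe everything and dictate every action.

(ii) We prove a lower bound exponential in $|\mathcal S|$ for algorithms that may restart the population. Here the accuracy is constant, the states are totally ordered, and best-response dynamics reaches the unique equilibrium mean field exactly in $O(|\mathcal S|)$ steps (Theorem 2).

(iii) We give an online algorithm that uses $O(|\mathcal S|/\varepsilon)$ steps and $\exp(O(|\mathcal S|/\varepsilon))$ agents, up to a polynomial factor. This matches (i).

(iv) The same algorithm has polynomial cost if $L\le1$, if actions have a suitable minimum effect on the states, or if a simulator is available (Theorem 3). A simulator is therefore exponentially more powerful than a population.

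**Related Work:** Existence of equilibria and monotone convergence under complementarities are due to Adlakha and Johari (2013). Dianetti et al. (2021) treat continuous time. Many algorithms for stationary games, starting with Guo et al. (2019), use a simulator. Later work weakens or removes it at polynomial cost under contraction (Zaman et al., 2023; Yardim et al., 2023), Lasry–Lions monotonicity (Hu and Zhang, 2024) or a herding condition (Zeng et al., 2024). Huang et al. (2024) treat finite-horizon games with samples drawn along the exact mean field flow, which excludes the finite-population effect studied here. Query lower bounds for monotone fixed points (Etessami et al., 2020; Chen et al., 2026) let the algorithm choose its query points.

The closest lower bounds are those of Yardim et al. (2024). They show that a known mean field equilibrium can be exploitable in the $N$-player game until $N$ is exponential in the horizon. For stationary games they obtain slow polynomial approximation rates. We borrow their idea of amplifying sampling noise with an expansive kernel. Their bounds do not concern learning, and for their class of games they show that computing an equilibrium is PPAD-hard even when the model is known.

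Amplification alone does not give our result. A population that misses one equilibrium may settle at another, which is an equally good answer. We must keep it away from *every* approximate equilibrium, although its noiseless trajectory increases to one. To our knowledge, this is the first exponential separation between a simulator and a population for a class of games in which the population's own best-response dynamics converges. Our upper bounds refine the monotonicity and error-propagation arguments of Lee et al. (2021).

## 2 Mean Field Games and Online Learners

**Mean Field Games:** A game is $\Gamma=(\mathcal S,\mathcal A,P,r,\gamma)$, where $\mathcal S$ and $\mathcal A$ are finite lattices and $\gamma\in(0,1)$. The kernel $P(\cdot|s,a,z)$ and the reward $r(s,a,z)\in[-1,1]$ depend on the mean field $z\in\mathcal P(\mathcal S)$. We write $\bot,\top$ for least and greatest elements, and order distributions by stochastic dominance.

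Fix a tremble probability $\rho\in(0,1/2]$. A trembling-hand strategy is given by a map $\sigma:\mathcal S\to\mathcal A$. It plays $\sigma(s)$ with probability $1-\rho$ and a uniformly random action otherwise. Denoting these action probabilities by $\mu_\sigma(s,a)$, the McKean–Vlasov map is
$$\Phi(z,\sigma)=\sum_{s,a}z(s)\,\mu_\sigma(s,a)\,P(\cdot|s,a,z).$$
Let $V_{\sigma,z}$ be the discounted value of $\sigma$ when the mean field is held at $z$, and let $V_z^*=\max_\sigma V_{\sigma,z}$. Then $V_z^*=G(Q_z)$, where the TQ-value function $Q_z$ is the unique solution of
$$Q=r_z+\gamma P_zG(Q),\qquad G(Q)(s)=(1-\rho)\max_aQ(s,a)+\frac{\rho}{|\mathcal A|}\sum_aQ(s,a).$$

**Definition 1 (MFG-SC).** The game has strategic complementarities if, for every non-decreasing $V:\mathcal S\to\mathbb R$:

(i) $r$ is non-decreasing in $s$, and $PV$ is non-decreasing in $(s,a,z)$;

(ii) $r$ and $PV$ are supermodular in $(s,a)$;

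(iii) for $z\preceq z'$, the functions $r_{z'}-r_z$ and $P_{z'}V-P_zV$ are non-decreasing in $(s,a)$.

**Approximate Trembling-Hand-Perfect Equilibrium:** Let $W$ be the 1-Wasserstein distance for the graph metric on the Hasse diagram of $\mathcal S$. The height of a state is the length of the longest chain from $\bot$ to it. Let $H$ be the height of $\top$, so that $1\le H<|\mathcal S|$, and let $m(z)$ be the mean height under $z$. Then
$$\tfrac12\|z-z'\|_1\le W(z,z')\le H\|z-z'\|_1,\qquad |m(z)-m(z')|\le\tfrac H2\|z-z'\|_1.\tag{1}$$
Ordered distributions admit an ordered coupling (Strassen, 1965), and hence
$$W(z,z')\le m(z')-m(z)\quad\text{whenever }z\preceq z'.\tag{2}$$

**Definition 2 ($\varepsilon$-T-MFE).** A pair $(\sigma,z)$ is an $\varepsilon$-T-MFE if $\|V_z^*-V_{\sigma,z}\|_\infty\le\varepsilon$ and $W(\Phi(z,\sigma),z)\le\varepsilon$.

For $\varepsilon=0$ this is the trembling-hand-perfect mean field equilibrium of Lee et al. (2021). Their T-BR algorithm iterates $z_{k+1}=\Phi(z_k,\sigma_k)$, where $\sigma_k$ is the greatest best response to $z_k$. From $z_0=\delta_\bot$ the iterates increase. By (2), T-BR reaches an $\varepsilon$-T-MFE within $H/\varepsilon$ steps.

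**Assumption 1.** For all states, actions, strategies and mean fields:

(i) (Regeneration) $P(s'|s,a,z)\ge\zeta/|\mathcal S|$, where $\zeta>0$.

(ii) (Continuity) Both $|r(s,a,z)-r(s,a,z')|$ and $\|P(\cdot|s,a,z)-P(\cdot|s,a,z')\|_1$ are at most $C_0W(z,z')$.

(iii) (Expansion) $W(\Phi(z,\sigma),\Phi(z',\sigma))\le L\,W(z,z')$.

The constant $L$ refers to a fixed strategy. It places no restriction on how strongly best responses react to $z$.

**Online Learners:** There are $N$ agents, all initially at $\bot$, the starting point from which T-BR is known to converge. Let $z_k$ be their empirical state distribution at step $k$. The learner knows $r$, observes the entire history, may randomize, and chooses every action $a^i_k$. The agents then move independently according to $P(\cdot|s^i_k,a^i_k,z_k)$. A learner *with restarts* may also return all agents to $\bot$ at any time.

After at most $T$ steps, the learner outputs a strategy $\sigma$. It *succeeds* if $(\sigma,z)$ is an $\varepsilon$-T-MFE for some $z$. This is a weak requirement, since the learner need not identify $z$ or bring the population there.

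## 3 Limits of Online Learning of T-MFE

### 3.1 Learning from a Single Trajectory

Let $\mathcal S_D=\{0,1\}^4\times\{0,\dots,D\}$. This lattice has $16(D+1)$ states and height $D+4$.

**Theorem 1.** *For every $L>1$ and $\delta\in(0,1)$ there is $c>0$ with the following property. Let $0<\varepsilon\le c$, $D\ge1$, and*
$$N\le\exp(cD/\varepsilon),\qquad T\le\exp(c\,\varepsilon^{-1/12}).$$
*There are $\lceil2/\delta\rceil$ games with strategic complementarities on $\mathcal S_D$, with a common reward function and at most $\varepsilon^{-2}$ actions, that satisfy Assumption 1 with $\zeta=1/32$, $C_0=5$ and $L$, such that:*

*(i) every online learner with $N$ agents and $T$ steps succeeds with probability at most $\delta$ in one of them;*

*(ii) in each of them, with probability at least $1-\delta$, we have $W(\Phi(z_k,\sigma),z_k)>\varepsilon$ for all $\sigma$ and all $k\le T$.*

The games may depend on $N$, as is usual in a minimax bound. Part (ii) also shows that the population never comes within $\varepsilon/(1+L)$ of an exact equilibrium during this time.

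In the construction, the first four coordinates pass their population means around a cycle, through an increasing staircase function. The population thus carries four independent copies of a one-dimensional Markov chain, and it can be near equilibrium only if all four copies nearly agree. Without noise they would rest on the lowest stair. With noise, each copy occasionally jumps to the next stair. The three differences between their arrival times then behave like a three-dimensional random walk, which is transient (Pólya, 1921). We make the stairs progressively harder to climb, slowly enough to preserve transience.

**Proposition 1.** *For $\lambda\in(1,2]$ and $\delta\in(0,1)$ there is $C$ such that the following holds for all $n\ge C$ and $N\ge n^3$. Put $h=1/(2n)$. There is a non-decreasing $\lambda$-Lipschitz function $\phi:[0,1]\to[\frac14,\frac34]$, with $|\phi(y)-y|\le h$ on $[\frac14-h,\frac34+h]$, such that four independent copies of the chain*
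$$Y_0=0,\qquad Y_{k+1}\sim\mathrm{Bin}(N,\phi(Y_k))/N$$
*satisfy, with probability at least $1-\delta$,*
$$\max_iY^i_k-\min_iY^i_k\ge4h\qquad\text{for all }\;C\log N\le k\le\exp(n^{1/4}).$$

The fifth coordinate acts as a clock. It rises by more than $\varepsilon$ per step while the copies separate. It can do so for order $D/\varepsilon$ steps, and separation takes order $\log N$ steps, which gives the bound on $N$. The final level of the clock contains a hidden parameter that has an effect only when the copies agree. Rewards pay agents for forecasting this level.

**Remark 1.** Transitions in these games do not depend on actions. They therefore satisfy Assumption 1(iii) of Lee et al. (2021), which bounds the distance between the kernels of two greedy trembling-hand strategies by $C_3\|Q_1-Q_2\|_\infty$. In fact that assumption holds only for such transitions: scaling $Q_1$ and $Q_2$ towards zero leaves their greedy strategies unchanged. Theorem 1 thus applies within the class covered by their online guarantee. Theorem 3 below does not use this assumption.

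### 3.2 Learning with Restarts

The next result allows restarts. It uses neither multiple equilibria nor a game tuned to the population size.

**Theorem 2.** *There are absolute constants $L,\varepsilon,c>0$ such that, for every sufficiently large $d$, there are four games with strategic complementarities on the chain $\{0,\dots,2d\}$ with the following properties. They have a common reward function and satisfy Assumption 1 with $\zeta=1/4$, $C_0=2L$ and $L$. Moreover:*

*(i) each has a unique equilibrium mean field, which T-BR reaches exactly within $9d$ steps from every initial distribution;*

*(ii) for every $N\in[d^3,e^d]$, every online learner with restarts and $T\le e^{cd}$ steps succeeds with probability at most $1/3$ in one of them.*

In particular, a population bound exponential in the number of T-BR iterations cannot be improved to a polynomial one by any algorithm.

## 4 Learning T-MFE with and without a Simulator

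Our algorithm follows the online scheme of Lee et al. (2021), except that an intended action is never lowered.

It also has an optional step, which we call *seeding*. This moves a few agents by auxiliary kernels $P^+(\cdot|s,z)$ and $P^-(\cdot|s,z)$, both stochastically non-decreasing in $(s,z)$. Write $\Phi^\pm(z)=\sum_sz(s)P^\pm(\cdot|s,z)$. The *strength* of the pair is
$$\kappa=\inf_{z,U}\big(\Phi^+(z)(U)-\Phi^-(z)(U)\big),$$
where $U$ ranges over nonempty proper upper sets and $z$ over distributions with $\min_sz(s)\ge\zeta/(2|\mathcal S|)$.

An online learner can seed by prescribing the greatest and least actions, but the resulting strength may be zero. With a simulator, the learner can simulate a population and use $P^+=\delta_\top$ and $P^-=\delta_\bot$, which gives $\kappa=1$.

> **Algorithm 1: Monotone Online Learning of T-MFE**
>
> 1. Set $K=\lceil8H/\varepsilon\rceil+2$ and $\sigma_0=\sigma_1\equiv\bot$. Set $\pi=\varepsilon/(16H)$ with seeding, and $\pi=0$ without.
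> 2. For $k=0,\dots,K-1$:
>    - Independently, each agent moves by $P^+$ with probability $\pi k/K$, moves by $P^-$ with probability $\pi(1-k/K)$, and otherwise plays the trembling-hand strategy $\sigma_k$.
>    - If $k\ge1$, form the empirical kernel $\widehat P_k$ of this step's unseeded transitions. Compute the TQ-value function $\widehat Q_k$ of $(r_{z_k},\widehat P_k)$, choose $\hat a_k(s)\in\arg\max_a\widehat Q_k(s,a)$, and set $\sigma_{k+1}(s)=\sigma_k(s)\vee\bigvee_{s'\preceq s}\hat a_k(s')$.
> 3. Return $(\sigma_{k+1},z_k)$ for a $k\in\{1,\dots,K-2\}$ that minimizes $m(z_{k+2})-m(z_k)$.

**Theorem 3.** *There is a fixed polynomial $\mathfrak p$ in $|\mathcal S|,|\mathcal A|,C_0,\zeta^{-1},\rho^{-1},(1-\gamma)^{-1},\varepsilon^{-1}$ and $\log(1/\delta)$ with the following property. For $\varepsilon,\delta\in(0,1)$ and any MFG-SC, Algorithm 1 returns an $\varepsilon$-T-MFE with probability at least $1-\delta$ in each of these cases:*

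*(i) there is no seeding, Assumption 1 holds, and $N\ge\mathfrak p\cdot\max\{1,L\}^{2K}$;*

*(ii) seeding has strength $\kappa>0$, Assumption 1(i) holds, and $N\ge\mathfrak p/\kappa^2$. Here $\mathfrak p$ is evaluated at $C_0=0$, and no continuity is needed.*

Theorems 1 and 3 together give the following.

**Corollary 1.** *Fix $\gamma$, $\rho$ and $L>1$, and let $\varepsilon\to0$ with $1\le D\le\varepsilon^{-O(1)}$. Consider all MFG-SC on $\mathcal S=\mathcal S_D$ with at most $\varepsilon^{-2}$ actions that satisfy Assumption 1 with the constants of Theorem 1. The smallest population with which a polynomial-time online learner succeeds on all of them with probability $2/3$ is*
$$N=\exp\big(\Theta(|\mathcal S|/\varepsilon)\big).$$
*With a simulator, $\mathrm{poly}(|\mathcal S|/\varepsilon)$ samples suffice. If instead $L\le1$, then $\mathrm{poly}(|\mathcal S|/\varepsilon)$ agents suffice online.*

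**Remark 2.** A polynomial dependence on $1/\kappa$ is also necessary. Mix the kernels of Theorem 1, with weight $\kappa\le\varepsilon/(4H)$, with the kernel that sends an agent to $\top$ after the greatest action and to $\bot$ otherwise. The result is an MFG-SC whose extreme actions have strength $\kappa$. The residual $W(\Phi(z,\sigma),z)$ changes by at most $\varepsilon/2$, and no agent uses the new kernel except with probability $\kappa NT$. The proof of Lemma 1 below then bounds the success probability at accuracy $\varepsilon/2$ by $\delta+\kappa NT$.

## 5 Conclusions

Strategic complementarities make equilibrium learning efficient with a simulator, but not with a population. The gap is exponential. It closes if the dynamics under a fixed strategy does not expand distances, or if actions give the learner enough control to override sampling noise. Two questions remain open. We have not determined the best exponent in the time bound of Theorem 1. We also do not know whether restarts allow a cost polynomial in $1/\varepsilon$ when the number of states is fixed.

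## A Proofs of Results in Section 3

Write $[x]_a^b=\max\{a,\min\{x,b\}\}$. We first reduce both lower bounds to statements about where the population goes.

**Lemma 1.** *Let $\varepsilon\le1/4$ and $\Theta=\{1/q,2/q,\dots,1\}$. For $\theta\in\Theta$, let $P_\theta:\mathcal P(\mathcal S)\to\mathcal P(\mathcal S)$ be non-decreasing maps that agree on a set $\mathcal Z$. Let $f_1,f_2:\mathcal P(\mathcal S)\to[-\frac14,\frac14]$ be non-decreasing. Suppose that, for some $w>10q\varepsilon$,*
$$W(P_\theta(z),z)\le\varepsilon\quad\Longrightarrow\quad|f_2(z)-f_1(z)-\theta w|\le\varepsilon.\tag{3}$$
*Define the game $\Gamma_\theta$ by $P(\cdot|s,a,z)=P_\theta(z)$, $\mathcal A=(\varepsilon\mathbb Z\cap[-\frac14,\frac14])^2$, and*
$$r(s,a,z)=-|a_1-f_1(z)|-|a_2-f_2(z)|.$$
*Each $\Gamma_\theta$ is an MFG-SC. For any online learner, with or without restarts, the probability $p$ that the population leaves $\mathcal Z$ is the same for all $\theta$. For some $\theta$, the learner succeeds with probability at most $1/q+p$.*

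*Proof.* The reward is independent of $s$ and modular in $a$, and $-|a-f|$ has increasing differences in $(a,f)$. The kernel is independent of $(s,a)$ and non-decreasing in $z$. This verifies Definition 1.

Let $(\sigma,z)$ be an $\varepsilon$-T-MFE of $\Gamma_\theta$, and put $a=\sigma(\bot)$. Since rewards do not depend on the state,
$$\varepsilon\ge V_z^*(\bot)-V_{\sigma,z}(\bot)\ge(1-\rho)\big(\max_br(\bot,b,z)-r(\bot,a,z)\big).$$
The maximum is at least $-2\varepsilon$, so $r(\bot,a,z)\ge-4\varepsilon$. By (3), $|a_2-a_1-\theta w|\le5\varepsilon$. Hence no strategy is a correct answer for two values of $\theta$.

Couple the $q$ executions so that they coincide until the population first leaves $\mathcal Z$. If it never leaves, at most one execution succeeds. The success probabilities therefore sum to at most $1+qp$. ∎

### A.1 Proof of Proposition 1

For a real random variable $X$, let $\mathcal C(X;t)=\sup_x\mathbb P(x\le X\le x+t)$. We use the following inequality.

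**Theorem 4 (Kolmogorov–Rogozin; Rogozin, 1961).** *There is an absolute constant $C$ such that, for independent $X_1,\dots,X_M$ and $t>0$,*
$$\mathcal C\Big(\sum_iX_i;t\Big)\le C\Big(\sum_i\big(1-\mathcal C(X_i;t)\big)\Big)^{-1/2}.$$

Below, $c$ and $C$ depend only on $\lambda$ and $\delta$, and $n$ is sufficiently large. Put
$$\ell_j=\tfrac14+jh\quad(0\le j\le n),\qquad g=(1-1/\lambda)h/2\le h/4.$$
Since $N\ge n^3$, we have $Ng^2\ge cN^{1/3}$. For offsets $b_j\in[0,g]$ to be chosen, define
$$\phi_j(y)=\ell_j+[\lambda(y-\ell_j-b_j)]_0^h\quad(0\le j<n),\qquad\phi=\ell_0+\sum_{j<n}(\phi_j-\ell_j).$$
The *ramp* of $\phi_j$ is the interval on which its slope is $\lambda$. It lies in $[\ell_j,\ell_{j+1}-g]$. Hence $\phi$ is non-decreasing and $\lambda$-Lipschitz, maps each $[\ell_j,\ell_{j+1}]$ into itself, and is constant on either side of $[\frac14,\frac34]$. This gives the bound on $|\phi(y)-y|$. Moreover,
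$$\phi=\phi_j\quad\text{on }[\ell_j-g,\ \ell_{j+1}-g].\tag{4}$$

By *stage $j$* we mean the chain $Y_{k+1}\sim\mathrm{Bin}(N,\phi_j(Y_k))/N$. Its duration is
$$X_j=\min\{k\ge1:Y_k\ge\ell_{j+1}-g\}.$$
Call a position *flat* if it is at most $\ell_j+b_j$. All flat positions have the same transition law. By monotone coupling, the chain from any starting point dominates the chain from a flat one at all times $k\ge1$.

*Step 1: The ramp is left quickly.* We claim that there is an integer $1\le u\le C\log N$, independent of $j$ and $b_j$, such that:

(a) from any start, with probability at least $3/4$, the chain is flat or the stage ends at some time $k\le u$;

(b) if $b_j=0$, then $\mathbb P(X_j\le u)\ge3/4$ from any start.

Let $\xi_k=Y_k-\phi_j(Y_{k-1})$ and $Z=\sum_{k=1}^{t}\lambda^{-k}\xi_k$. The $\xi_k$ are martingale differences with $\mathbb E\xi_k^2\ge3/(16N)$ and $\mathbb E\xi_k^4\le N^{-2}$. Uniformly in $t\ge1$, it follows that
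$$\mathbb EZ=0,\qquad\mathbb EZ^2\ge c/N,\qquad\mathbb EZ^4\le C/N^2.$$
Hölder's inequality gives $\mathbb EZ^+=\mathbb EZ^-\ge c/\sqrt N$. By the Paley–Zygmund inequality, there is $c_1>0$ such that each of the events $Z\ge c_1/\sqrt N$ and $Z\le-c_1/\sqrt N$ has probability at least $c_1$. Choose $t\le C\log N$ with $c_1\lambda^t/\sqrt N>1$.

On the ramp, $\phi_j(y)=y^*+\lambda(y-y^*)$, where $y^*=\ell_j+\lambda b_j/(\lambda-1)\in[0,1]$. If the chain remains on the ramp through time $t$, then
$$Y_t-y^*=\lambda^t(Y_0-y^*+Z).$$
On at least one of the two events above, the right side has absolute value greater than one, which is impossible. So the ramp is left by time $t$ with probability at least $c_1$. Below the ramp the chain is flat. Above it, one further step ends the stage with probability at least $1-e^{-2Ng^2}\ge1/2$. A bounded number of repetitions proves (a).

If $b_j=0$, then $y^*=\ell_j$, and $\phi_j(y)\ge y^*+\lambda(y-y^*)$ for all $y$ up to the top of the ramp. Starting at $\ell_j$, we thus have $Y_t-y^*\ge\lambda^tZ$ unless the chain has passed above the ramp. The stage therefore ends within $t+1$ steps with probability at least $c_1/2$. Monotone coupling and repetition prove (b).

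*Step 2: Choosing the offsets.* Set $\tau_j=\lceil8u\exp(j^{1/4})\rceil$. From the flat start $\ell_j$, the probability $\mathbb P(X_j>\tau_j)$ is continuous in $b_j$, since the transition probabilities are continuous and the exit threshold is fixed. At $b_j=0$ it is at most $1/4$, by (b). At $b_j=g$ it is at least $1-\tau_je^{-2Ng^2}>1/2$, by Hoeffding's inequality and $\tau_j\le C\exp(N^{1/12})\log N$. We can therefore choose $b_j$ so that it equals $1/2$.

Monotone coupling and the Markov property now give, from any start,
$$\mathbb P(X_j>k\tau_j)\le2^{-k},\qquad k=1,2,\dots\tag{5}$$

For a flat start, let $I_j$ be the last time before $X_j$ at which the chain is flat. Because all flat positions have the same transition law,
$$\mathbb P(I_j=k,\,X_j-I_j=l,\,Y_{X_j}=y)=\mathbb P(k<X_j,\,Y_k\text{ flat})\;\mathbb P(I_j=0,\,X_j=l,\,Y_l=y).$$
Thus $I_j$ is independent of $(X_j-I_j,Y_{X_j})$.

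We have $\mathbb P(I_j<\tau_j)\ge1/2$. By (a), the probability that $X_j>\tau_j$ and no flat position is visited during $[\tau_j-u,\tau_j]$ is at most $1/4$. Hence $\mathbb P(I_j\ge\tau_j-u)\ge1/4$. Applying this again at the first flat time that is at least $\tau_j-u$ gives $\mathbb P(I_j\ge2(\tau_j-u))\ge1/16$. Since $2(\tau_j-u)\ge7\tau_j/4$, we conclude that
$$\mathcal C(I_j;\tau_j/2)\le15/16.\tag{6}$$

*Step 3: Joining the stages.* Define an auxiliary process by running stage $0$ from $Y_0=0$ and starting each later stage at the exit position of the previous one. After stage $n-1$, use $\phi_n\equiv\ell_n$. Stage $j$ occupies the times $[R_j,R_{j+1})$, where $R_j=X_0+\dots+X_{j-1}$.

As long as all noises satisfy $|\xi_k|<g$, a position in stage $j<n$ at a time $k\ge1$ satisfies
$$\ell_j-g\le Y_k<\ell_{j+1}-g.\tag{7}$$
Indeed, on entry it lies in $[\ell_j-g,\ell_j+g)$. Afterwards it exceeds $\ell_j-g$ and stays below the exit threshold.

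By (4), the auxiliary process can be coupled to agree with the chain of the proposition until the first noise of size at least $g$. Put $T=\exp(n^{1/4})$. For all four copies, the coupling and (7) hold through time $T$, except with probability $8Te^{-2Ng^2}\le\delta/4$. It remains to study the auxiliary processes.

*Step 4: Arrival times are spread out.* Given the past up to $R_j$, stage $j+1$ starts flat with probability at least $1/3$. To see this, condition also on the duration of stage $j$ and its last position before exit. The exit position then has the law of $\mathrm{Bin}(N,p)/N$ conditioned to be at least $\ell_{j+1}-g$, for some $p\le\ell_{j+1}$. Binomial laws have monotone likelihood ratios, so the probability that this position is at most $\ell_{j+1}$ is smallest at $p=\ell_{j+1}$. There it is at least
$$\mathbb P(\mathrm{Bin}(N,p)\le Np)-e^{-2Ng^2}\ge1/3,$$
by the central limit theorem, which is uniform in $p\in[\frac14,\frac34]$.

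Let $j<n$ exceed a sufficiently large absolute constant, and put $M=\lfloor j^{3/4}\rfloor$. The stages $i=j-M,\dots,j-1$ all have $\tau_i\ge\tau_j/2$. At least $M/4$ of them start flat, except with probability $e^{-cM}$.

Condition on the entry positions of all stages. The durations are then independent, and the law of each depends only on its own entry and exit positions. If stage $i$ starts flat, Step 2 shows that its conditional duration is $I_i$, with its original law, plus an independent term. Adding an independent term cannot increase $\mathcal C$. By (6) and Theorem 4, and then averaging over the entry positions,
$$\mathcal C(R_j;\tau_j/4)\le CM^{-1/2}+e^{-cM}\le Cj^{-3/8}.\tag{8}$$

*Step 5: The copies stop meeting.* For $j\le n-5$, say that the copies *meet at $j$* if at some time all four are in stages $j,\dots,j+4$. By (5), each copy spends at most $C\tau_j\log j$ steps in these stages, except with probability $5/j^2$. Outside these exceptions, a meeting forces
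$$|R^i_j-R^1_j|\le C\tau_j\log j\qquad(i=2,3,4).$$
By independence and (8), the probability of meeting at $j$ is at most
$$20j^{-2}+Cj^{-9/8}\log^3j.$$
This is summable in $j$. Hence there is a constant $J$ such that, except with probability $\delta/4$, there is no meeting at any $j\in[J,n-5]$.

By (5), $\mathbb ER_J\le2\sum_{j<J}\tau_j\le C\log N$. Markov's inequality shows that all copies reach stage $J$ by time $C\log N$, except with probability $\delta/4$. Also $T\le\tau_{n-4}$. So by (8), no copy reaches stage $n-4$ by time $T$, except with probability $Cn^{-3/8}\le\delta/4$.

Outside the four exceptional events, consider any time in $[C\log N,T]$. The lowest stage $j$ occupied by a copy lies in $[J,n-5]$, and some copy is in stage $j+5$ or higher. By (7), their positions differ by at least $4h$. ∎

### A.2 Proof of Theorem 1

Set
$$q=\lceil2/\delta\rceil,\quad\lambda=\min\{2,\tfrac{1+L}2\},\quad\alpha=\min\{\tfrac1{20},\tfrac{L-1}4\},\quad h_0=11q\varepsilon/\alpha.$$
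For $z\in\mathcal P(\mathcal S_D)$, let $y\in[0,1]^4$ be the means of the first four coordinates, and let $v\in[0,D]$ be the mean of the last. Note that $\|y-y'\|_1+|v-v'|\le W(z,z')$.

*The games.* We will choose a number $h\in[h_0,1/4]$, a non-decreasing map $F:[0,1]^4\to[\frac14,\frac34]^4$, and a function $B:[0,1]^4\to[0,h]$. In the $\ell_1$ norm, $F$ will be $\lambda$-Lipschitz and $B$ will be 1-Lipschitz. They will satisfy
$$\|F(y)-y\|_1\le\varepsilon\quad\Longrightarrow\quad B(y)=h.\tag{9}$$
Given these, define
$$\psi_\theta(y,v)=\max\Big\{\tfrac D4,\ \min\Big\{v+h,\ \tfrac D2+\alpha\Big(\sum_iy_i+\theta B(y)\Big)\Big\}\Big\}\in\big[\tfrac D4,\tfrac{3D}4\big].$$
Under $P_\theta(z)$ the five coordinates are independent. The first four are Bernoulli with means $F_i(y)$. The last has law
$$\tfrac12\mathrm{Unif}\{0,\dots,D\}+p\,\delta_D+(\tfrac12-p)\,\delta_0,\qquad p=\psi_\theta(y,v)/D-\tfrac14,$$
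whose mean is $\psi_\theta(y,v)$.

The function $\sum_iy_i+\theta B(y)$ is non-decreasing, so $P_\theta$ is non-decreasing. Every state has probability at least $1/(32|\mathcal S|)$. Coupling coordinate by coordinate gives
$$W(P_\theta(z),P_\theta(z'))\le(\lambda+2\alpha)\|y-y'\|_1+|v-v'|\le\min\{L,2.1\}\,W(z,z').$$
Take $f_1=\alpha\sum_iy_i$ and $f_2=[v-D/2]_{-1/4}^{1/4}$. The games of Lemma 1 then satisfy Assumption 1 with the stated constants.

Suppose $W(P_\theta(z),z)\le\varepsilon$. By (9), $B(y)=h$. Also $|\psi_\theta-v|\le\varepsilon<h$, so the minimum in $\psi_\theta$ is attained only by its second argument. Thus $\psi_\theta=D/2+f_1+\theta\alpha h$. This proves (3) with $w=\alpha h>10q\varepsilon$. It also shows that $z$ lies outside the set
$$\mathcal Z=\{z:\ v+h\le D/2\ \text{ or }\ B(y)=0\},$$
on which all the $P_\theta$ agree. By Lemma 1, both parts of the theorem follow if the population stays in $\mathcal Z$ through time $T$ with probability at least $1-\delta/2$.

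*Small populations: $N\le1/(4h_0)$.* Let $h=1/(4N)$. Let every $F_i$ equal a fixed point of $[\frac14,\frac34]$ that lies midway between two consecutive multiples of $1/N$. Put $B(y)=\min\{h,\mathrm{dist}(y_1,\mathbb Z/N)\}$. Then (9) holds, and every empirical distribution of $N$ agents belongs to $\mathcal Z$.

*Large populations: $N>1/(4h_0)$.* Put
$$n=\lfloor\min\{1/(2h_0),N^{1/3}\}\rfloor,\qquad h=1/(2n).$$
For small $c$, the integer $n$ is large and at least a constant multiple of $\varepsilon^{-1/3}$. Hence $T\le\exp(n^{1/4})$. Also $h_0\le h\le\max\{2h_0,N^{-1/3}\}$.

Take $\phi$ from Proposition 1 with failure probability $\delta/4$. With indices modulo four, define
$$F_i(y)=\phi(y_{i-1}),\qquad B(y)=[4h-\mathrm{osc}(y)]_0^h,\qquad\mathrm{osc}(y)=\max_iy_i-\min_iy_i.$$
If $\|F(y)-y\|_1\le\varepsilon$, then all $y_i$ lie in $[\frac14-h,\frac34+h]$, and
$$2\,\mathrm{osc}(y)\le\sum_i|y_i-y_{i-1}|\le4h+\varepsilon\le5h.$$
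This proves (9).

The four processes $Y^i_k=y_{i+k}(z_k)$ are independent copies of the chain in Proposition 1. So there is an integer $k_1\le C\log N$ such that $B(y(z_k))=0$ for all $k\in[k_1,T]$, except with probability $\delta/4$.

It remains to cover the times $k\le k_1$. Since $\log N\le cD/\varepsilon$ and $N$ is large, a small enough $c$ ensures
$$k_1h\le C\log N\cdot\max\{2h_0,N^{-1/3}\}\le D/8.$$
By Hoeffding's inequality, the sampling error in $v$ is at most $D/(8k_1)$ in each of the first $k_1$ steps, except with probability $k_1\exp(-N/(32k_1^2))\le\delta/4$. Since $v(z_0)=0$ and $\psi_\theta\le\max\{D/4,v+h\}$, we then have
$$v(z_k)+h\le D/4+k_1h+D/8\le D/2\qquad(k\le k_1).$$
Thus the population stays in $\mathcal Z$ with probability at least $1-\delta/2$. ∎

### A.3 Proof of Theorem 2

*The games.* Describe $z$ by its tails $p_j=z(\{s\ge j\})$, $1\le j\le2d$, so that $W(z,z')=\sum_j|p_j-p_j'|$. Put
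$$\bar p_j=\frac34-\frac j{4d}\quad(j\le d),\qquad\bar p_j=\frac{2d+1-j}{8d}\quad(j>d).$$
Define $y_j=p_j-\bar p_j$ for $j\le d$, and $v=\sum_{j>d}(p_j-\bar p_j)$.

Let $\beta=1/(16d)$, $b=10^{-4}$ and $q=4$. Let $\lambda\ge e^2$ be an absolute constant, chosen below. Set
$$F_1=0,\qquad F_j(y)=[\lambda y_{j-1}]_{-\beta}^{\beta}\quad(2\le j\le d),\qquad B(y)=\frac{[\,2b-\|F(y)-y\|_1]_0^b}{\lambda+1},$$
$$\psi_\theta(y,v)=\max\Big\{0,\ \min\Big\{v+\tfrac1{32},\ \tfrac d8+\tfrac1{16}\Big(\sum_jy_j+\theta B(y)\Big)\Big\}\Big\}.$$
The function $B$ is 1-Lipschitz. Since $\sum_jy_j\in[-3d/4,d/2]$, the second argument of the minimum lies in $[d/16,d/4]$.

Let $P_\theta(z)$ have tails $\bar p_j+F_j(y)$ for $j\le d$, and $\bar p_j+\psi_\theta(y,v)/d$ for $j>d$. Every state then has probability at least $1/(8d)$. The map $P_\theta$ is non-decreasing and $L$-Lipschitz, with $L=\lambda+1/8$.

Take $f_1=[\frac1{16}\sum_jy_j]_{-1/4}^{1/4}$ and $f_2=[v-d/8]_{-1/4}^{1/4}$. Let $w=b/(16(\lambda+1))$ and $\varepsilon=w/50$. If $W(P_\theta(z),z)\le\varepsilon$, then $B(y)=b/(\lambda+1)$ and $|\sum_jy_j|\le1/16+\varepsilon$. As in Section A.2, $v$ is within $\varepsilon$ of the second argument of the minimum. Hence (3) holds. The kernels agree on
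$$\mathcal Z=\{z:\ v+\tfrac1{32}\le d/16\ \text{ or }\ \|F(y)-y\|_1\ge2b\}.$$

*Part (i).* Without noise, $y=0$ from step $d$ onwards, and $v\ge0$. Within $8d$ further steps, $v$ reaches $d/8+\theta w$ and stays there.

*Part (ii).* We show that a run from $\delta_\bot$ satisfies $\mathbb P(z_k\notin\mathcal Z)\le e^{-c'd}$ for every $k$. Here $c'>0$ is an absolute constant that may decrease from line to line. This suffices. Indeed, actions do not affect transitions, so a learner with restarts sees initial segments, of length at most $T$, of at most $T+1$ independent runs. In Lemma 1 we then have $p\le(T+1)^2e^{-c'd}\le1/12$, for $c=c'/3$ and large $d$.

First let $k\le d$. Since $N\ge d^3$, Hoeffding's inequality bounds the sampling error in $v$ by $1/64$ in each of the first $d$ steps, except with probability $e^{-c'd}$. Then $v(z_k)+1/32\le3d/64+1/32\le d/16$, so $z_k\in\mathcal Z$.

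Now let $k>d$, and write $\xi_i(t)=y_i(z_t)-F_i(y(z_{t-1}))$. The value $y_j(z_k)$ is the last term $x_j$ of the recursion
$$x_1=\xi_1(k-j+1),\qquad x_i=[\lambda x_{i-1}]_{-\beta}^\beta+\xi_i(k-j+i).\tag{10}$$
Put $\eta=1/(4\sqrt N)$, and define
$$E_j=\eta^{-1}\sum_{i=2}^j\lambda^{1-i}|\xi_i(k-j+i)|,\qquad Z_t=\eta^{-1}\sum_{i=2}^d\lambda^{1-i}|\xi_i(t)|.$$
Each of the following three events fails with probability at most $e^{-c'd}$.

1. *All $|\xi_i(t)|$ with $k-d<t\le k$ are at most $\beta/2$.* This follows from Hoeffding's inequality and $N\ge d^3$.

2. *At most $d/800$ indices $j$ have $E_j>1/2$.* Given the past, $\mathbb P(\sqrt N|\xi_i(t)|>x)\le2e^{-2x^2}$. Hence the conditional expectation of $\exp(4\sqrt N|\xi_i(t)|/(\lambda-1))$ tends to one, uniformly, as $\lambda\to\infty$. Fix $\lambda$ so that it is at most $e^{1/3200}$. Jensen's inequality with weights $(\lambda-1)\lambda^{1-i}$ gives the same bound for the conditional expectation of $e^{Z_t}$. Except with probability $e^{-d/3200}$, therefore,
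$$\sum_jE_j\le\sum_{k-d<t\le k}Z_t\le d/1600.$$

3. *There are at least $d/200$ disjoint pairs $(j-1,j)$ in $[d/2,d]$ with $\xi_1(k-j+2)\ge\eta$ and $\xi_1(k-j+1)\le-\eta$.* The $\xi_1(t)$ are independent and identically distributed, because $F_1=0$. By the central limit theorem, each of the two inequalities has probability at least $1/5$. Apply a Chernoff bound to a fixed family of at least $d/5$ disjoint pairs.

Assume that all three events hold. If $x_1\ge\eta$ and $E_j\le1/2$, induction in (10), using the first event and $\lambda\ge2$, gives
$$x_i\ge\min\Big\{\frac\beta2,\ \lambda^{i-1}\Big(\eta-\sum_{l=2}^i\lambda^{1-l}|\xi_l(k-j+l)|\Big)\Big\}\ge\tfrac12\min\{\beta,\lambda^{i-1}\eta\}.$$
For $j\ge d/2$ and $N\le e^d$, this yields $x_j\ge\beta/2$. The symmetric bound holds when $x_1\le-\eta$.

At least $d/400$ pairs therefore satisfy $y_{j-1}(z_k)\ge\beta/2$ and $y_j(z_k)\le-\beta/2$. Each contributes at least $3\beta/2$ to $\|F(y)-y\|_1$. The total is at least $3/12800>2b$, so $z_k\in\mathcal Z$. ∎

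## B Proofs of Results in Section 4

The following monotonicity properties are essentially those of Adlakha and Johari (2013) and Lee et al. (2021). We prove them in the form that we need.

**Lemma 2.** *In an MFG-SC, let $z\preceq z'$ and $s\preceq s'$. For all actions $a,b$,*
$$Q_{z'}(s',a\vee b)-Q_{z'}(s',b)\ge Q_z(s,a)-Q_z(s,a\wedge b).\tag{11}$$
*If $\sigma\preceq\sigma'$ are non-decreasing maps, then $\Phi(z,\sigma)\preceq\Phi(z',\sigma')$.*

*Proof.* Run TQ-value iteration at $z$ and $z'$, starting from $V=V'=0$. Suppose that $V$ and $V'-V$ are non-decreasing. Then $Q=r_z+\gamma P_zV$ is supermodular, and non-decreasing in $s$. With $Q'=r_{z'}+\gamma P_{z'}V'$, the difference
$$Q'-Q=(r_{z'}-r_z)+\gamma(P_{z'}-P_z)V+\gamma P_{z'}(V'-V)$$
is non-decreasing in $(s,a)$. These properties imply (11) for $Q$ and $Q'$. They also imply
$$Q'(s',a\vee b)+Q(s,a\wedge b)\ge Q'(s,a)+Q(s',b).$$
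Maximizing the right side shows that $\max_aQ'(\cdot,a)-\max_aQ(\cdot,a)$ is non-decreasing. Hence $G(Q)$ and $G(Q')-G(Q)$ are non-decreasing, and the induction continues. Passing to the limit proves (11).

For the last claim, let $U$ be an upper set. The quantity $\sum_a\mu_\sigma(s,a)P(U|s,a,z)$ is non-decreasing in $s$, $\sigma$ and $z$. Integrating against $z$ and $z'$ proves the claim. ∎

### B.1 Proof of Theorem 3

*Sampling errors.* Let $\eta\le\zeta/(4|\mathcal S|)$ be a tolerance, chosen below. The conditional mean of $z_{k+1}$ is $\Phi_k(z_k,\sigma_k)$, where
$$\Phi_k(z,\sigma)=(1-\pi)\Phi(z,\sigma)+\pi\tfrac kK\Phi^+(z)+\pi\big(1-\tfrac kK\big)\Phi^-(z).$$
Let $\mathcal E$ be the event that
$$\|z_{k+1}-\Phi_k(z_k,\sigma_k)\|_1\le\eta\quad(0\le k<K),$$
$$\max_{s,a}\|\widehat P_k(\cdot|s,a)-P(\cdot|s,a,z_k)\|_1\le\eta\quad(1\le k<K).$$

By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, the empirical distribution of $n$ independent states is within $\eta$ of its mean in $\ell_1$, except with probability $2^{|\mathcal S|}e^{-n\eta^2/2}$. The first bound in $\mathcal E$, together with regeneration, implies $\min_sz_{k+1}(s)\ge\zeta/(2|\mathcal S|)$. In the next step, each pair $(s,a)$ then has a binomial number of unseeded samples with mean at least $N\zeta\rho/(4|\mathcal S||\mathcal A|)$. A Chernoff bound for these counts and a union bound give $\mathbb P(\mathcal E)\ge1-\delta$ whenever
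$$N\ge\frac{C|\mathcal S||\mathcal A|}{\zeta\rho\eta^2}\Big(|\mathcal S|+\log\frac{K|\mathcal S||\mathcal A|}{\delta}\Big).\tag{12}$$

We work on $\mathcal E$. The maps $\sigma_j(s)$ are non-decreasing in both $j$ and $s$. By telescoping, the index $k$ returned by the algorithm satisfies
$$m(z_{k+2})-m(z_k)\le2H/(K-2)\le\varepsilon/4.\tag{13}$$

*Consistency without seeding.* Define $\bar z_0=\delta_\bot$ and $\bar z_{j+1}=\Phi(\bar z_j,\sigma_j)$, using the strategies actually played. By Lemma 2, this sequence is non-decreasing. By (1),
$$W(z_{j+1},\bar z_{j+1})\le L\,W(z_j,\bar z_j)+H\eta.$$
Therefore, for all $j\le K$,
$$\max\{1,L\}\,W(z_j,\bar z_j)\le\Delta:=HK\eta\max\{1,L\}^K.$$
Lemma 2 gives $\bar z_k\preceq\Phi(\bar z_k,\sigma_{k+1})\preceq\bar z_{k+2}$. Using (1), (2) and (13),
$$W(z_k,\Phi(z_k,\sigma_{k+1}))\le2\Delta+m(\bar z_{k+2})-m(\bar z_k)\le\varepsilon/4+(2H+2)\Delta.$$
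This is at most $\varepsilon$ if $\Delta\le\varepsilon/(8H)$.

*Consistency with seeding.* Require $\eta\le\kappa\pi/(2K)$. We claim that the empirical sequence itself is non-decreasing. Clearly $z_0\preceq z_1$. If $z_{j-1}\preceq z_j$, then for every nonempty proper upper set $U$,
$$z_{j+1}(U)\ge\Phi_{j-1}(z_j,\sigma_j)(U)+\frac{\kappa\pi}K-\eta\ge\Phi_{j-1}(z_{j-1},\sigma_{j-1})(U)+\eta\ge z_j(U).$$
This proves the claim. In this case put $\bar z_j=z_j$ and $\Delta=0$.

The distributions $x_-=\Phi(z_k,\sigma_k)$, $x=\Phi(z_k,\sigma_{k+1})$ and $x_+=\Phi(z_{k+1},\sigma_{k+1})$ satisfy $x_-\preceq x\preceq x_+$. Both $\|x_--z_{k+1}\|_1$ and $\|x_+-z_{k+2}\|_1$ are at most $2\pi+\eta\le3\pi$. Hence
$$W(z_k,x)\le m(z_{k+1})-m(z_k)+3H\pi+m(x_+)-m(x_-)\le\varepsilon/4+6H\pi<\varepsilon.$$

*Optimality in both cases.* The TQ-operator is a $\gamma$-contraction. Changing the reward by at most $e_r$ and the kernel by at most $e_P$ in $\ell_1$ therefore changes its fixed point by at most $(e_r+e_P)/(1-\gamma)^2$. Thus both $\|\widehat Q_j-Q_{\bar z_j}\|_\infty$ and $\|Q_{z_j}-Q_{\bar z_j}\|_\infty$ are at most
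$$e_0=(\eta+2C_0\Delta)/(1-\gamma)^2.$$
In particular, $\hat a_j(s')$ maximizes $Q_{\bar z_j}(s',\cdot)$ up to $2e_0$. By (11), for $1\le j\le k$, $s'\preceq s$ and any action $b$,
$$Q_{\bar z_k}(s,b\vee\hat a_j(s'))\ge Q_{\bar z_k}(s,b)-2e_0.$$
The action $\sigma_{k+1}(s)$ is obtained from $\hat a_k(s)$ by joins of this form, and at most $|\mathcal A|-1$ of them change the action. So it maximizes $Q_{\bar z_k}(s,\cdot)$ up to $2|\mathcal A|e_0$, and $Q_{z_k}(s,\cdot)$ up to $4|\mathcal A|e_0$. Summing the discounted losses gives
$$\|V^*_{z_k}-V_{\sigma_{k+1},z_k}\|_\infty\le4|\mathcal A|e_0/(1-\gamma).$$
This is at most $\varepsilon$ if $\eta+2C_0\Delta\le\varepsilon(1-\gamma)^3/(4|\mathcal A|)$.

All the requirements on $\eta$ can be met with $1/\eta$ equal to a polynomial times $\max\{1,L\}^K$ in case (i), and to a polynomial times $1/\kappa$ in case (ii). Substituting into (12) proves the theorem. ∎
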